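# The Complexity of the Dual Closure Condition for the Convex Subdifferential Sum Formula

Claude

*Autonomous unpublished manuscript*

We determine how hard it is to verify the condition of Burachik and Jeyakumar, that $\operatorname{Epi} f^*+\operatorname{Epi} g^*$ be closed, and the formula $\partial(f+g)=\partial f+\partial g$ which it guarantees. The functions are defined on $\mathbb R^n$. Their epigraphs, or those of their conjugates, are given by rational linear and second-order cone constraints with auxiliary variables. Both properties are coNP-complete when the number of cone constraints is at most a fixed $k\ge1$, already for functions on the plane and a single three-dimensional cone. With $k$ and $n$ unrestricted, both are complete for the universal theory of the reals. The lower bounds persist for every weakening of the closure condition that still implies the sum formula. With one cone the two properties are equivalent, whereas with two cones the closure condition is coNP-hard even for pairs known to satisfy the formula. We apply the constructions to Lagrange multiplier rules and to the Clarke-Ekeland principle for sublinear Hamiltonians.

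*Keywords:* Closure condition, subdifferential sum formula, second-order cone, coNP-completeness, existential theory of the reals, Clarke-Ekeland duality

*2020 Mathematics Subject Classification:* 90C25, 90C60, 49N15, 68Q17

## 1. Introduction

A regularity condition is useful to the extent that it can be checked. Let $f,g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper lower semi-continuous convex functions whose domains meet. Burachik and Jeyakumar [6] proved, in any Banach space, that the sum formula

$$\partial(f+g)(x)=\partial f(x)+\partial g(x),\qquad \forall x\in\operatorname{dom}f\cap\operatorname{dom}g, \tag{1}$$

follows from a dual condition which in $\mathbb R^n$ reads

$$E:=\operatorname{Epi}f^*+\operatorname{Epi}g^*\ \text{ is closed.} \tag{2}$$

They showed that (1) and (2) are equivalent for sublinear functions. From (2) they derived the strong conical hull intersection property (strong CHIP), a multiplier rule, and a dual least action principle that admits sublinear Hamiltonians. Still weaker conditions, sufficient for Fenchel duality or for a zero duality gap, were given in [4, 5]. The older condition $0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$ can be tested by $2n$ convex programs, one for each signed coordinate direction. It is natural to ask whether (2), or some improvement of it, can be tested as easily.

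The closest results known to us concern closedness of linear images. Pataki [18] characterized it for the duals of nice cones. He also showed that, for images of the semidefinite cone, both closedness and its failure have short certificates in the real number model [19]. Closedness of a basic semialgebraic set is complete for the class $\forall\mathbb R$ associated with the universal theory of the reals ([7]; see [23, problem A39]), but that problem involves no convexity. Containment problems for convex sets and their projections are coNP-hard when the dimension grows [9, 13], and so is recognizing that a spectrahedron is a polyhedron [20].

The aim of this paper is to settle the complexity of (1) and (2) for functions described by linear constraints and $k$ second-order cone constraints, auxiliary variables being allowed. For $k=0$ both properties always hold. We show that for each fixed $k\geq 1$ both are coNP-complete, even for $n=2$, and that with $k$ and $n$ unrestricted both are $\forall\mathbb R$-complete. The same holds for closedness of a set described in this way. In particular, certificates like those of [19] do not extend from the semidefinite cone to its affine sections unless $\exists\mathbb R=\forall\mathbb R$.

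These bounds limit every possible improvement of [6]. In our planar instances, either both functions are polyhedral or (1) fails. So every property of the pair $(f,g)$ that covers the polyhedral case and implies (1) is coNP-hard. The planar construction uses the reflection technique for polygons with exponentially many vertices [3, 12]. The idea of encoding a number problem in two slightly different exponential counters appears in [8]. The upper bounds combine facial reduction certificates [14, 15, 16] with sampling over quadratic maps [11].

Section 2 fixes the input model. Section 3 proves the lower bounds. Section 4 proves the matching upper bounds and compares (1) with (2). Section 5 treats the multiplier rule and the dual least action principle.

## 2. Epigraphs and Their Representations

We write $\delta_K$, $\sigma_K$ and $N_K$ for the indicator function, the support function and the normal cone of a convex set $K$, and $\operatorname{ri}K$ for its relative interior. The dual cone of a cone $F$ is $F^+=\{u\mid \langle u,z\rangle\ge0\ \forall z\in F\}$. Unmarked norms are Euclidean. Two closed convex sets $C,D$ are *linearly regular* if $\operatorname{dist}(\cdot,C\cap D)\le\kappa\max\{\operatorname{dist}(\cdot,C),\operatorname{dist}(\cdot,D)\}$ for some $\kappa$.

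A *pair* will always mean two proper lower semi-continuous convex functions on $\mathbb R^n$ whose domains meet. For a pair we have [6, (3)]

$$\operatorname{cl}E=\operatorname{Epi}(f+g)^*. \tag{3}$$

The following criterion is contained in the proof of [6, Theorem 3.1].

**Lemma 2.1.** *The formula (1) fails if and only if there are $x$ and $(v,r)\in(\operatorname{cl}E)\setminus E$ with $(f+g)(x)\le\langle v,x\rangle-r$.*

**Proof.** For $(v,r)\in\operatorname{cl}E$, the inequality says that $r=(f+g)^*(v)$ and $v\in\partial(f+g)(x)$. In that case $(v,r)\in E$ if and only if $v=u+w$ with $f^*(u)+g^*(w)\le\langle v,x\rangle-f(x)-g(x)$. By the Fenchel-Young inequality, this means that $u\in\partial f(x)$ and $w\in\partial g(x)$. □

A *Lorentz cone* is a set $L=\{(\xi_0,\xi')\mid \|\xi'\|\le\xi_0\}$ of dimension at least three. A *representation of order $k$* of $K\subset\mathbb R^n$ is a description

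$$K=\{Tz\mid z\in\mathcal K,\ Uz=b\}, \tag{4}$$

where $T,U,b$ are rational and $\mathcal K$ is the product of a nonnegative orthant and $k$ Lorentz cones. By adding slack variables, any system of linear constraints and $k$ second-order cone constraints, in the original and auxiliary variables, takes this form. If $\mathcal K$ is instead a cone of positive semidefinite matrices, we call (4) a *semidefinite representation*.

A pair is given in *primal form* by representations of $\operatorname{Epi}f$ and $\operatorname{Epi}g$, and in *dual form* by representations of $\operatorname{Epi}f^*$ and $\operatorname{Epi}g^*$. Its order is the sum of the two orders. Our results hold for both forms unless one is specified. That the input describes a pair is a promise: our algorithms need not check it, and our reductions always fulfil it.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of existential sentences over the ordered field of reals. The class $\forall\mathbb R$ consists of their complements, and $\mathrm{coNP}\subset\forall\mathbb R\subset\mathrm{PSPACE}$; see [23]. Numbers are written in binary and all reductions are many-one.

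**Remark 2.2.** Let $K\neq\emptyset$ be given by (4) with order zero. By linear programming duality, $\sigma_K(x)\le r$ if and only if $U^{\top}u\ge T^{\top}x$ and $\langle b,u\rangle\le r$ for some $u$. So $\operatorname{Epi}\sigma_K$ has a representation of order zero and polynomial size. If $K$ is bounded, then $\theta K=\{Tz\mid z\ge0,\ Uz=\theta b\}$ for every $\theta\ge0$.

## 3. Lower Bounds for the Sum Formula

In this section we attach to two nested convex sets a pair for which (1) and (2) fail exactly when the inner set touches the boundary of the outer one. We then make two choices of the nested sets.

Let $P\subset Q\subset\mathbb R^n$ be nonempty compact convex sets, and put $p=\sigma_P$ and $q=\sigma_Q$. A *contact vector* is an $x\ne0$ with $p(x)=q(x)$. Let $J$ be a linear map from $\mathbb R^n$ to a Euclidean space such that $Jx\neq0$ for every contact vector $x$. Define

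$$h(x,t)=\max\Big\{q(x)+|t|,\ p(x)+\sqrt{\|Jx\|^2+t^2}\Big\}-t. \tag{5}$$

This is the support function of the compact convex set

$$C=\operatorname{conv}\Big(\big(Q\times[-2,0]\big)\cup\big(P\times\{0\}+\Delta\big)\Big),\qquad \Delta=\{(J^{\top}\xi,\tau)\mid \|\xi\|^2+(\tau+1)^2\le1\}. \tag{6}$$

The hyperplane $Y=\mathbb R^n\times\{0\}$ supports $C$, and $C\cap Y=Q\times\{0\}$.

**Proposition 3.1.**

(i) *If there is no contact vector, then $(\delta_C,\delta_Y)$ satisfies (2), and $C,Y$ are linearly regular.*

(ii) *For every $y\in P$ we have $N_C(y,0)\subset\operatorname{Ker}J\times\mathbb R$.*

(iii) *If $\bar x$ is a contact vector, $\bar y\in P$ and $\langle\bar x,\bar y\rangle=p(\bar x)$, then*
$$(\bar x,0)\in N_{C\cap Y}(\bar y,0)\setminus\operatorname{cl}\big(N_C(\bar y,0)+N_Y(\bar y,0)\big).$$
*Hence (1) and (2) fail for $(\delta_C,\delta_Y)$.*

**Proof.** The function $h(x,\cdot)$ is nonincreasing with infimum $q(x)$. The infimum is attained if and only if $x$ is not a contact vector. Moreover,

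$$\operatorname{Epi}\sigma_C+\operatorname{Epi}\sigma_Y=\{(x,t,r)\mid h(x,t')\le r\text{ for some }t'\}. \tag{7}$$

(i) The set (7) is $\{(x,t,r)\mid q(x)\le r\}$, which is closed. By compactness, $q-p\ge\eta>0$ on the unit sphere. Choose $t_0>\|J\|^2/(2\eta)$. For unit vectors $x$ we have $\sqrt{\|Jx\|^2+t_0^2}-t_0\le\eta$, so $h(x,t_0)=q(x)$. For $(y,\tau)\in C$ this gives $\langle x,y\rangle-q(x)\le t_0|\tau|$, whence $\operatorname{dist}(y,Q)\le t_0|\tau|$. Thus $\operatorname{dist}(z,C\cap Y)\le(1+t_0)\operatorname{dist}(z,Y)$ for $z\in C$. Linear regularity follows by applying this to the projection of an arbitrary point onto $C$.

(ii) Since $(y,0)+\Delta\subset C$, each $(x,t)\in N_C(y,0)$ satisfies $\sqrt{\|Jx\|^2+t^2}-t=\sigma_\Delta(x,t)\le0$. So $Jx=0$.

(iii) The equality $\langle\bar x,\bar y\rangle=q(\bar x)$ shows that $(\bar x,0)$ is normal to $C\cap Y$ at $(\bar y,0)$. By (ii), the sum of the two normal cones lies in the subspace $\operatorname{Ker}J\times\mathbb R$, which does not contain $(\bar x,0)$. □

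Recall the NP-complete problem SUBSET SUM [10]: given positive integers $w_1,\dots,w_m$ and $w_0\le\sum_{j\geq1} w_j$, decide whether $\sum_{j\in I}w_j=w_0$ for some $I\subset\{1,\dots,m\}$.

**Theorem 3.2.** *From an instance of SUBSET SUM one can compute in polynomial time a pair $(f,g)$ on $\mathbb R^2$ of order one, with a three-dimensional Lorentz cone and $g=\delta_{\mathbb R\times\{0\}}$, such that:*

(i) *if the instance has no solution, then $f$ is polyhedral, so (1) and (2) hold;*

(ii) *if it has a solution, then $\partial f(z)=\emptyset\ne\partial(f+g)(z)$ at some point $z$, so (1) and (2) fail.*

**Proof.** For a finite set $\mathcal A$ of integers, put $\Gamma(\mathcal A)=\operatorname{conv}\{(a,a^2)\mid a\in\mathcal A\}$.

*Step 1: short descriptions of polygons.* Let $a_1,\dots,a_m$ be positive integers, with partial sums $s_0=0$ and $s_j=a_1+\dots+a_j$. Suppose that $a_j\ge s_{j-1}$ for all $j$. Let $\mathcal A_j$ be the set of subset sums of $a_1,\dots,a_j$. We claim that

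$$\Gamma(\mathcal A_m)=\Big\{\sum_{j=1}^m\lambda_j(1,s_j)\ \Big|\ 0\le\lambda_j\le s_j-2\sum_{i<j}\lambda_i,\ \ j=1,\dots,m\Big\}. \tag{8}$$

Passing to complements of subsets gives $\mathcal A_j=\mathcal A_{j-1}\cup(s_j-\mathcal A_{j-1})$. The affine map

$$\Phi_j(\alpha,\beta)=(\alpha,\beta)+(s_j-2\alpha)(1,s_j)$$

sends $(a,a^2)$ to $(s_j-a,(s_j-a)^2)$. So $\Gamma(\mathcal A_j)$ is the convex hull of $\Gamma(\mathcal A_{j-1})$ and its image under $\Phi_j$.

On $\Gamma(\mathcal A_{j-1})$ we have $2\alpha\le2s_{j-1}\le s_j$. Hence the convex set

$$\{(\alpha,\beta)+\lambda(1,s_j)\mid(\alpha,\beta)\in\Gamma(\mathcal A_{j-1}),\ 0\le\lambda\le s_j-2\alpha\}$$

is the union of the segments joining the points of $\Gamma(\mathcal A_{j-1})$ to their images. It therefore equals $\Gamma(\mathcal A_j)$, and (8) follows by induction from $\mathcal A_0=\{0\}$.

*Step 2: two sets of integers.* Put $\mu=1+\sum_{j\ge1}w_j$. Let $\mathcal A$ be the set of subset sums of the numbers $2^j\mu+w_j$, $1\le j\le m$. Let $\mathcal B$ be the set of subset sums of the numbers $2^j\mu$, $1\le j\le m$, translated by $w_0$.

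Both sequences satisfy the hypothesis of Step 1. Translation by $w_0$ acts on the polygon by the affine map $(\alpha,\beta)\mapsto(\alpha+w_0,\beta+2w_0\alpha+w_0^2)$. So $\Gamma(\mathcal A)$ and $\Gamma(\mathcal B)$ have representations of order zero and polynomial size.

The element of $\mathcal A$ indexed by $I$ belongs to $\mathcal B$ if $\sum_{j\in I}w_j=w_0$. Conversely, if it belongs to $\mathcal B$, then $\sum_{j\in I}w_j-w_0$ is a multiple of $\mu$ of modulus less than $\mu$, hence zero. Thus the instance has a solution if and only if $\mathcal A\cap\mathcal B\ne\emptyset$.

*Step 3: the pair.* Let $s=\max\mathcal A$ and $\gamma=(s+1)^2$, and put

$$P=\Gamma(\mathcal A),\qquad Q=\{(\alpha,\beta)\mid|\alpha|\le\gamma,\ \ \sigma_{\Gamma(\mathcal B)}(2\alpha,-1)\le\beta\le\gamma\}.$$

The lower bound on $\beta$ says that $\beta\ge2b\alpha-b^2$ for all $b\in\mathcal B$. Since

$$\alpha^2-(2b\alpha-b^2)=(\alpha-b)^2, \tag{9}$$

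the polygon $Q$ contains $(\alpha,\alpha^2)$ whenever $|\alpha|\le s+1$. Hence $P\subset Q$ and $q(\pm1,0)>p(\pm1,0)$. We may therefore take $J(x_1,x_2)=x_2$ in (5) and (6). Define

$$f(\alpha,\tau)=\inf\{\beta\mid(\alpha,\beta,\tau)\in C\},\qquad\text{so that}\qquad f^*(\xi,t)=h(\xi,-1,t).$$

As $C$ is compact and meets $Y$, the functions $f$ and $g$ form a pair.

By Remark 2.2, the sets $P$, $Q$, $\operatorname{Epi}p$ and $\operatorname{Epi}q$ have representations of order zero and polynomial size. So $\operatorname{Epi}h$ and $\operatorname{Epi}f^*$ need only the Lorentz cone coming from the square root in (5). Also, $C$ is the union over $\theta\in[0,1]$ of the sets

$$(1-\theta)(Q\times[-2,0])+\theta P\times\{0\}+\theta\Delta.$$

By the same remark, this describes $C$, and hence $\operatorname{Epi}f$, by linear constraints and the single constraint $\|(\xi,\tau+\theta)\|\le\theta$.

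*Step 4: the two cases.* Suppose that $\mathcal A\cap\mathcal B=\emptyset$. By (9) and integrality, $(a,a^2\pm1)\in Q$ for all $a\in\mathcal A$. So $p(x)+|x_2|\le q(x)$, and the maximum in (5) always equals its first term. Then $C=Q\times[-2,0]$ and $f$ is polyhedral.

Suppose that $a\in\mathcal A\cap\mathcal B$. Then $f(\alpha,0)\ge2a\alpha-a^2$, with equality at $\alpha=a$. So $(2a,0)\in\partial(f+g)(a,0)$. An element $(\xi,t)$ of $\partial f(a,0)$ would give $(\xi,-1,t)\in N_C(a,a^2,0)$, contrary to Proposition 3.1(ii). □

Nothing similar occurs on the line. There (2) holds if the relative interiors of the domains meet [6, Proposition 3.2]. Otherwise the domains share just one point, and (2) says only that both functions are subdifferentiable at it.

For the second choice of nested sets, let $x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$, let $B$ be a rational matrix, and consider the system

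$$Bx=0,\qquad\|x_1\|=\dots=\|x_m\|=1. \tag{10}$$

For $d=1$ its solvability is NP-complete, since the case of one row is PARTITION [10]. For $d=2$ it is $\exists\mathbb R$-complete. Indeed, Schaefer [22] proved that it is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be placed in the plane, coincidences being allowed, so that every edge has length one. This is (10) when the $x_j$ are the oriented edge vectors and $Bx=0$ says that their signed sums vanish on a basis of cycles.

**Theorem 3.3.** *With order and dimension unrestricted, it is $\forall\mathbb R$-hard to distinguish the following cases for a compact convex set $C$ and a supporting hyperplane $Y$:*

(i) *$(\delta_C,\delta_Y)$ satisfies (2), and $C,Y$ are linearly regular;*

(ii) *$N_{C\cap Y}(z)\ne\operatorname{cl}(N_C(z)+N_Y(z))$ for some $z\in C\cap Y$.*

**Proof.** Take

$$P=\{y\mid\max_j\|y_j\|\le1\},\qquad Q=\Big\{y+B^{\top}w\ \Big|\ \sum_j\|y_j\|\le m,\ \|w\|_\infty\le1\Big\},$$

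and $Jx=x_1$. Then

$$p(x)=\sum_j\|x_j\|\ \le\ q(x)=m\max_j\|x_j\|+\|Bx\|_1. \tag{11}$$

The contact vectors are exactly the positive multiples of the solutions of (10), and $J$ vanishes at none of them. Formula (5) gives a representation of $\operatorname{Epi}h$. Formula (6) gives one of $C$, on multiplying the constants in the constraints by $1-\theta$ and $\theta$ as above. By Proposition 3.1, case (i) occurs if (10) has no solution, and case (ii) occurs otherwise. It remains to take $d=2$. □

In case (ii) even the ordinary CHIP of [2] fails. The next corollary is immediate from the two theorems.

**Corollary 3.4.** *Let $\mathcal R$ be any property of pairs that implies (1).*

(i) *If all polyhedral pairs have $\mathcal R$, then $\mathcal R$ is coNP-hard on pairs of order one on $\mathbb R^2$.*

(ii) *If (2) implies $\mathcal R$, then (i) applies, and $\mathcal R$ is $\forall\mathbb R$-hard when order and dimension are unrestricted.*

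Restricting to sublinear functions, or to the formula at one point, does not help. Neither does passing to the conditions of [4, 5].

**Corollary 3.5.** *For the indicator functions $f$ of a closed convex cone and $g$ of a linear hyperplane, each of the following properties is coNP-hard at order one in $\mathbb R^4$, and $\forall\mathbb R$-hard in general:*

(i) *the closure condition (2);*

(ii) *the equality $\partial(f+g)(0)=\partial f(0)+\partial g(0)$;*

(iii) *lower semi-continuity of the infimal convolution of $f^*$ and $g^*$, with or without exactness at $0$.*

**Proof.** With $C$ as in the proof of Theorem 3.2 or 3.3, use the cone $\mathbb R_+(C\times\{1\})$ and the hyperplane $Y\times\mathbb R$. The cone is represented by replacing $1-\theta$ and $\theta$ with two nonnegative variables whose sum is the last coordinate. Its polar is $\{(x,t,r)\mid h(x,t)\le-r\}$.

So $W=\partial f(0)+\partial g(0)$ is the reflection of (7) in the last coordinate. Now $E=W\times\mathbb R_+$ and $\partial(f+g)(0)=\operatorname{cl}W$. The infimal convolution equals $\delta_W$ and is exact at $0$. Each property is thus equivalent to closedness of (7). □

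## 4. Certificates of Failure

We now show that the lower bounds are exact. We then find the order at which (1) and (2) cease to be equivalent.

**Theorem 4.1.** *Consider the problems of deciding whether a represented set is closed, whether a pair satisfies (2), and whether a pair satisfies (1).*

(i) *For each fixed $k\ge1$, all three are coNP-complete on inputs of order at most $k$. This holds both for unrestricted $n$ and for $n=2$.*

(ii) *With order and dimension unrestricted, all three are $\forall\mathbb R$-complete. The same is true for semidefinite representations.*

For a closed convex cone $F$, call $e_1,\dots,e_l$ an *$F$-chain* if $e_j\in F_{j-1}$ for each $j$, where

$$F_0=F,\qquad F_j=\operatorname{cl}(F_{j-1}+\mathbb Re_j).$$

Then $F_j^+=F^+\cap e_1^\perp\cap\dots\cap e_j^\perp$. The cone $F_j$ is the tangent cone of $F_{j-1}$ at $e_j$, so in a product it is computed factor by factor. A Lorentz factor is unchanged by a zero component. It becomes a half-space after a nonzero boundary component, and the whole space after an interior component. A chain remains a chain if its terms are multiplied by positive numbers or if zero vectors are placed in front.

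The next lemma is a form of the certificates of [14], with the bounds on their length from [15, 16]. We include a proof.

**Lemma 4.2.** *Let $F$ be the product of a polyhedral cone and at most $k$ Lorentz cones, and let $M$ be a linear map.*

(a) *$c\in\operatorname{cl}M(F)$ if and only if there is an $F$-chain $e_1,\dots,e_{k+1}$ with $Me_j=0$ for $j\le k$ and $Me_{k+1}=c$.*

(b) *$c\notin M(F)$ if and only if there is an $F^+$-chain $M^{\top}u_1,\dots,M^{\top}u_{k+1}$ with $\langle u_j,c\rangle=0$ for $j\le k$ and $\langle u_{k+1},c\rangle<0$.*

*Both statements hold for every closed convex cone $F\subset\mathbb R^N$ if $k$ is replaced by $N$.*

**Proof.** (a) If $Me_j=0$, then $M(F_j)\subset\operatorname{cl}M(F_{j-1})$. This gives sufficiency.

For necessity, write $F_j=\Pi\times\Lambda$, where $\Pi$ is polyhedral and $\Lambda$ is the product of the remaining Lorentz factors. As long as some vector of $F_j\cap\operatorname{Ker}M$ has a nonzero $\Lambda$-component, append it to the chain. Each step removes a Lorentz factor, so there are at most $k$ steps.

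When the process stops, $M(F_j)$ is closed. To see this, let $M(\pi_i,\lambda_i)$ converge, with $(\pi_i,\lambda_i)\in F_j$, and note that $M(\Pi\times\{0\})$ is closed. If $(\lambda_i)$ were unbounded, normalizing and passing to a subsequence would give $0\ne\lambda\in\Lambda$ with $-M(0,\lambda)\in M(\Pi\times\{0\})$, and the process would continue. So $(\lambda_i)$ has a convergent subsequence, and the limit of $M(\pi_i,\lambda_i)$ lies in $M(F_j)$.

Since $F\subset F_j$, we get $c=Me$ for some $e\in F_j$. Append $e$, and put zeros in front to obtain length $k+1$.

(b) Put $G_j=F\cap(M^{\top}u_1)^\perp\cap\dots\cap(M^{\top}u_j)^\perp$. The chain condition reads $M^{\top}u_{j+1}\in G_j^+$. If $c=Mz$ with $z\in F$, the equalities give $z\in G_k$, and then $\langle u_{k+1},c\rangle\ge0$. This proves sufficiency.

Now let $c\notin M(F)$, and write $G_j=\Pi\times\Lambda$ as before. The polyhedron

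$$Z=\{\lambda\mid M(\pi,\lambda)=c\text{ for some }\pi\in\Pi\}$$

misses $\Lambda$. It is empty if no Lorentz factor remains. If $Z=\emptyset$, the Farkas lemma gives $u$ with $M^{\top}u\in\Pi^+\times\{0\}$ and $\langle u,c\rangle<0$, and we stop.

Otherwise, separation gives $0\ne w\in\Lambda^+$ with $\langle w,\cdot\rangle\le0$ on $Z$. Linear programming duality gives $u$ with $M^{\top}u\in\Pi^+\times\{w\}$ and $\langle u,c\rangle\le0$. Take $u_{j+1}=u$. If the inequality is strict we stop. If not, we continue with $G_{j+1}$, which has fewer Lorentz factors. So we stop within $k+1$ steps.

For a general cone, in (a) append any vector of $F_j\cap\operatorname{Ker}M$ outside the lineality space of $F_j$. This enlarges the lineality space. If there is no such vector, $M(F_j)$ is closed by [21, Theorem 9.1]. In (b), separate $c$ properly from the cone $M(G_j)$ by a hyperplane through the origin. Then either $\langle u,c\rangle<0$, or $\langle u,c\rangle=0$ and $\dim G_{j+1}<\dim G_j$. □

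Let $K$ be given by (4), and put $Mz=(Tz,Uz)$. Denote by $F(z_0)$ the face of $\mathcal K$ having $z_0$ in its relative interior. Then

$$y\in\operatorname{cl}K\iff\text{there is }z_0\in\mathcal K\text{ with }Uz_0=b\text{ and }(y,b)\in\operatorname{cl}M(F(z_0)). \tag{12}$$

For the direct implication, any relative interior point $z_0$ of $\{z\in\mathcal K\mid Uz=b\}$ works, because that set is then contained in $F(z_0)$. For the converse, $Mz_0\in\operatorname{ri}M(F(z_0))$. So the half-open segment from $Mz_0$ to $(y,b)$ lies in $M(F(z_0))$, and its second component is constantly $b$.

Call an existential formula over the reals *short* if it is computable from the input in polynomial time, its atoms are sign conditions on rational polynomials of degree at most two, and the number of distinct polynomials of degree two is bounded in terms of the order $k$ alone.

**Lemma 4.3.** *Let $K$ be given by (4), with order $k$. The statements $y\in K$, $y\notin K$ and $y\in\operatorname{cl}K$ have short formulas, even if the entries of one row of $T$ are free variables. If the data are fixed and $K\ne\emptyset$, then $\sigma_K(x)\le r$ has a short formula in $(x,r)$.*

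**Proof.** The claim for $y\in K$ is clear. On a Lorentz factor put $[\xi,\eta]=\xi_0\eta_0-\langle\xi',\eta'\rangle$. Call a finite real sequence *admissible* if it vanishes or its first nonzero term is positive.

Whether $e_1,\dots,e_{k+1}$ is an $F(z_0)$-chain is decided in each factor separately. Let $\zeta$ be the component of $z_0$ in a factor, and keep the letters $e_j$ for the components of the chain. The conditions are as follows.

- If $\zeta=0$, all $e_j$ vanish.
- If the factor is a half-line and $\zeta>0$, the sequence $(e_j)$ is admissible.
- If $\zeta$ is a nonzero boundary point of a Lorentz factor, the leading coordinates of the $e_j$ form an admissible sequence and every $e_j$ lies in $\mathbb R\zeta$. By the equality case of the Cauchy-Schwarz inequality, the latter means that $[e_j,e_j]=[e_j,\zeta]=0$.
- If $\zeta$ is interior to a Lorentz factor, either all $e_j$ vanish, or the first nonzero one, $e_i$, has positive leading coordinate and $([e_i,e_j])_{j\ge i}$ is admissible.

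These conditions have polynomial size and use at most $k(k+2)^2$ quadratic polynomials. With (12) and Lemma 4.2(a), they express $y\in\operatorname{cl}K$. A variable row adds one quadratic polynomial for each $e_j$.

For $y\notin K$, apply Lemma 4.2(b) with $F=\mathcal K=\mathcal K^+$ and $c=(y,b)$. The $k+1$ products $\langle u_j,c\rangle$ are quadratic. By scaling, we may require the coordinate of $u_j$ that multiplies the variable row to lie in $\{-1,0,1\}$. Each equation $e_j=M^{\top}u_j$ then becomes a disjunction of three linear systems.

Finally, for $K\ne\emptyset$, the inequality $\sigma_K(x)\le r$ is equivalent to

$$1\notin\{\langle x,Tz\rangle-\lambda r\mid z\in\mathcal K,\ \lambda\ge0,\ Uz=\lambda b\}.$$

This is a statement of the preceding type with one variable row. □

**Lemma 4.4.** *For fixed $k$, the truth of short sentences is in NP.*

**Proof.** Guess the signs of all the polynomials, and check that they satisfy the formula. It remains to certify that the signs are realized at some point.

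Introduce a new variable for the value of each quadratic polynomial, so that all inequalities become linear. Replace every strict inequality $\ell>0$ by $\ell\ge\varepsilon$, with common new variables satisfying $\varepsilon\ge0$ and $\varepsilon\varepsilon'=1$. We must now certify that $\Pi\cap V\neq\emptyset$, where $\Pi$ is a rational polyhedron and $V$ is the common zero set of a bounded number of quadratic polynomials.

If $\Pi\cap V\neq\emptyset$, choose a point of it whose set $I$ of active inequalities is maximal. Let $X_I$ be the affine space defined by the equations of $\Pi$ and by the inequalities in $I$ taken as equations. By maximality, all other inequalities are strict on $\Pi\cap V\cap X_I$. This nonempty set is therefore open and closed in $V\cap X_I$, and contains a connected component of it.

Guess $I$ and parametrize $X_I$ rationally. We use the theorem of Grigoriev and Pasechnik [11]: for a fixed number of rational quadratic polynomials in any number of variables, one can compute in polynomial time a finite subset of their common real zero set that meets each of its connected components. The points are given by real univariate representations, so the signs of linear functions at them can be found in polynomial time [1]. Accept if one of these points lies in $\Pi$. □

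**Proof of Theorem 4.1.** The lower bounds for (1) and (2) are Theorems 3.2 and 3.3. For closedness of a set, use the planar set $\{(\xi,r)\mid f^*(\xi,t)\le r\text{ for some }t\}$ in the first case and the set (7) in the second. A Lorentz constraint is the positive semidefiniteness of an arrow matrix, so hardness passes to semidefinite representations.

For the upper bounds we express each failure by a short sentence. This places it in $\exists\mathbb R$, and in NP for fixed $k$ by Lemma 4.4. For a set $K$ the sentence says that some $y$ satisfies $y\in\operatorname{cl}K$ and $y\notin K$. For pairs, by Lemma 2.1, it suffices to give short formulas for

$$(v,r)\in\operatorname{cl}E,\qquad(v,r)\notin E,\qquad(f+g)(x)\le a, \tag{13}$$

since $a=\langle v,x\rangle-r$ is just one more quadratic equation.

In dual form, $E$ has a representation of order $k$, and $(f+g)(x)=\sigma_E(x,-1)$. So Lemma 4.3 applies to all three statements.

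In primal form, $\operatorname{Epi}(f+g)$ has a representation of order $k$. This handles the third statement of (13). It also handles the first, which by (3) reads $\sigma_{\operatorname{Epi}(f+g)}(v,-1)\le r$. For the second, put

$$W=\{(x-x',\ a+a'-\langle v,x'\rangle+r)\mid(x,a)\in\operatorname{Epi}f,\ (x',a')\in\operatorname{Epi}g\}.$$

The inequality $f^*(u)+g^*(v-u)\le r$ says that $\langle(u,-1),\cdot\rangle\le0$ on $W$. By separation, no such $u$ exists if and only if $(0,-1)\in\operatorname{cl}\operatorname{cone}W$.

Now $W$ is an affine image of a nonempty set $\{z\in\mathcal K\mid Uz=b\}$ of order $k$. So $\operatorname{cl}\operatorname{cone}W$ is the closure of a linear image of $\{(z,\lambda)\mid z\in\mathcal K,\ \lambda\ge0,\ Uz=\lambda b\}$. Only the last row of the linear map depends on $(v,r)$, and it does so affinely. Lemma 4.3 applies again.

For semidefinite representations we need only existential formulas of polynomial size. We use (12) and the last assertion of Lemma 4.2, so it suffices to describe chains. The statement "$Z\succeq0$ and $R$ is the orthogonal projector onto the range of $Z$" is existential: it says that $Z=V_1V_1^{\top}$, $R=R^{\top}=R^2$, $RZ=Z$ and $R=ZV_2$ for some matrices $V_1,V_2$.

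Let $R_0$ be the projector onto the range of $z_0$. The face $F(z_0)$ is self-dual in its span $\{Z\mid Z=R_0ZR_0\}$. Hence symmetric matrices $e_1,\dots,e_l$ in that span form an $F(z_0)$-chain if and only if there are $R_1,\dots,R_l$ such that each $R_{j-1}e_jR_{j-1}$ is positive semidefinite with range projector $R_{j-1}-R_j$. Indeed, by induction, $F_j$ consists of the matrices $Z$ in the span with $R_jZR_j\succeq0$. The rest of the argument is unchanged. □

The set (4) is closed if and only if $\{z\in\mathcal K\mid Uz=b\}+\operatorname{Ker}T$ is closed. So Theorem 4.1 also shows that closedness of the sum of two spectrahedra is $\forall\mathbb R$-complete, even if one of them is a linear subspace.

The equivalence of (1) and (2), proved in [6, Corollary 3.4] for sublinear functions, extends to all pairs of order one and fails at order two.

**Proposition 4.5.**

(i) *For pairs of order at most one, (1) and (2) are equivalent.*

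(ii) *Among pairs in dual form that satisfy (1), condition (2) is coNP-hard at order two, and $\forall\mathbb R$-hard when order and dimension are unrestricted.*

**Proof.** (i) The set $E$ has a representation of order at most one, possibly with real data. This is clear in dual form. In primal form, replace each cone $\mathcal K$ by the smallest face $F$ containing its feasible set. That set meets $\operatorname{ri}F$, so conic duality describes the conjugate as in Remark 2.2, with the constraint $U^{\top}u-T^{\top}x\in F^+$.

Suppose that (1) holds and $E$ is not closed. Apply (12) to $E$, with $z_0$ in the relative interior of the feasible set. The cone $M(F(z_0))$ is not closed, since $E$ is a section of it. So the process in the proof of Lemma 4.2(a) makes one step, and $\operatorname{cl}M(F(z_0))$ is the image of a polyhedral cone.

By (12) and (3), $(f+g)^*$ is polyhedral. It therefore has a subgradient at every point $v$ of its domain. Lemma 2.1 gives $(v,(f+g)^*(v))\in E$ for all these $v$. Thus $E=\operatorname{Epi}(f+g)^*$, a contradiction.

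(ii) Take $p,q,J$ from the proof of Theorem 3.2 or 3.3. For $\rho\ge0$ put

$$G(x,t,\rho)=\max\Big\{q(x)+|t|,\ p(x)+\sqrt{\|Jx\|^2+t^2}-\rho\Big\}-t-\sqrt\rho,$$

and let $G=+\infty$ for $\rho<0$. The term $-\sqrt\rho$ requires one further Lorentz cone. Let $f=G^*$, and let $g$ be the indicator function of the hyperplane orthogonal to the $t$-axis. The domains meet because $G$ has an affine minorant independent of $t$.

For $\rho\geq0$ we have $\inf_tG(x,t,\rho)=q(x)-\sqrt\rho$, and by (3) this function is $(f+g)^*$. The infimum is attained unless $\rho=0$ and $x$ is a contact vector. Hence (2) holds if and only if there is no contact vector. However, $(f+g)^*$ has no subgradient where $\rho=0$, so (1) holds in either case by Lemma 2.1. □

## 5. Multipliers and the Dual Least Action Principle

The lower bounds also apply to the two applications in [6], both to their hypotheses and to their conclusions. Consider first the problem

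$$\text{minimize }\ \langle c,z\rangle\quad\text{subject to}\quad z\in C,\ \ \ell(z)\le0, \tag{14}$$

where $C$ is a represented compact convex set and $\ell$ is linear. For this problem the hypotheses of [6, Theorem 4.2] reduce to closedness of $\bigcup_{\lambda\ge0}\operatorname{Epi}(\lambda\ell)^*+\operatorname{Epi}\sigma_C$.

**Corollary 5.1.** *Deciding this constraint qualification is coNP-hard for sets $C\subset\mathbb R^3$ of order one, and $\forall\mathbb R$-hard in general. The same holds for deciding whether, for every $c$, every minimizer of (14) has a Lagrange multiplier.*

**Proof.** Take $C$ from the proof of Theorem 3.2 or 3.3, and let $\ell(y,\tau)=-\tau$. The feasible set is $C\cap Y$. As $h$ is nonincreasing in $t$, the set in the constraint qualification is (7). If there is no contact vector, it is closed, and multipliers exist by [6, Theorem 4.2].

Otherwise it is not closed. With $\bar x,\bar y$ as in Proposition 3.1(iii), the point $(\bar y,0)$ solves (14) for $c=-(\bar x,0)$. A multiplier $\lambda$ would give $(\bar x,\lambda)\in N_C(\bar y,0)$, contrary to Proposition 3.1(ii). □

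Now let $A$ be a symmetric matrix, let $A_0$ be its restriction to its range $R(A)$, and let $h$ be a convex Hamiltonian. The dual action for the inclusion

$$0\in Az+\partial h(z) \tag{15}$$

is the function $\frac12\langle A_0^{-1}y,y\rangle+h^*(y)$ on $R(A)$. By a *critical point* we mean a critical point of this function on the space $R(A)$, that is, a solution of

$$0\in A_0^{-1}y+\partial(h^*+\delta_{R(A)})(y).$$

We say that the *dual least action principle holds* if every critical point $y$ yields a solution of (15) in $-A_0^{-1}y+\operatorname{Ker}A$. As in [6, Section 5], the sum formula gives this when $\operatorname{Epi}h+\operatorname{Ker}A\times\mathbb R_+$ is closed.

In the next theorem the kernel is a line, and the Hamiltonian is a norm minus a linear form, written without auxiliary variables.

**Theorem 5.2.** *On $(\mathbb R^d)^m\times\mathbb R$, let $A(x,t)=(-x,0)$ and*

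$$h(x,t)=\max\Big\{m\max_j\|x_j\|+\|Bx\|_1+|t|,\ \ \sum_j\|x_j\|+\sqrt{\|x_1\|^2+t^2}\Big\}-t.$$

*The following conditions are equivalent.*

(i) *$\operatorname{Epi}h+\operatorname{Ker}A\times\mathbb R_+$ is closed.*

(ii) *The dual least action principle holds.*

(iii) *The system (10) has no solution.*

*With the rational matrix $B$ as input, they are coNP-complete for $d=1$ and $\forall\mathbb R$-complete for $d=2$.*

**Proof.** The function $h$ is (5) for the data (11). So $h^*=\delta_C$ and $R(A)=Y$, and the set in (i) is (7). Hence (i) and (iii) are equivalent. The critical points are the points $(y,0)\in C\cap Y$ with $(y,0)\in N_{C\cap Y}(y,0)$.

If (i) holds, then (1) gives, for each critical point, some $t$ with $(y,t)\in N_C(y,0)$. This means that $-A(y,t)=(y,0)\in\partial h(y,t)$, which proves (ii).

If $\bar x$ solves (10), then $\bar x\in P$ and $\langle\bar x,\bar x\rangle=m=q(\bar x)$. So $(\bar x,0)$ is a critical point. A solution $(\bar x,t)$ of (15) would belong to $N_C(\bar x,0)$, contrary to Proposition 3.1(ii). Thus (ii) implies (iii).

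The last assertion follows from the complexity of (10). □

**Remark 5.3.** Take $d=2$, $m=3$ and $Bx=x_1+x_2+x_3$. The contact vectors are the triples of edge vectors of nondegenerate equilateral triangles, and none of them is rational. So the set in (i) is not closed, although it contains every rational point of its closure. A certificate of failure therefore cannot in general consist of a rational missing point, which is why Lemma 4.4 works with algebraic points.
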